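# The Price of Late Feedback in Packet Scheduling under Adversarial Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender transmits packets of various lengths over a link on which an adversary causes errors. The known competitive algorithms for this problem assume that each error is reported at once. We ask how much faster the link must run, when the reports are late, to keep up with an offline scheduler on the original link. Let $\Delta$ be the delay divided by the shortest packet length. In the worst case over finite sets of lengths, the speedup needed for relative throughput 1 lies between $\Delta$ and $\Delta+200$ for deterministic algorithms. It is $(1+o(1))\ln\Delta/\ln\ln\Delta$ for randomized algorithms against an oblivious adversary. When the delay is at least the longest packet length, we determine the optimal randomized relative throughput exactly, for every set of lengths and every speedup $s$. In that regime the critical speedup for $k$ well-separated lengths is $k+1$, and the worst-case loss of throughput is $\Theta(e^{-s})$ with randomization, against $\Theta(1/s)$ without it.

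## 1 Introduction

**Motivation.** Fernández Anta, Georgiou, Kowalski, Widmer and Zavou [1] introduced *relative throughput*, the long-term competitive ratio of a packet scheduler on a link with adversarial errors. They contrasted two feedback mechanisms. If errors are reported instantaneously, a constant relative throughput is achievable. If they are reported at the end of the packet, it drops to 0, even for one packet length. Later work adopted instantaneous feedback and showed that a constant speedup of the link raises the relative throughput to 1 [2, 3].

A report of an error has to travel back to the sender, however, and a round trip may last as long as many packets. We therefore treat the delay as a parameter and ask: *can speed make up for late feedback, and at what rate of exchange?*

| Setting | Algorithms | Upper bound | Lower bound |
|---|---|---|---|
| Given lengths, all at most $D$ | Randomized | $R$, see (1) | $R-\varepsilon$ |
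| Worst-case lengths, $D>0$ | Randomized | $1-e^{-s}$ | $1-e^{1-s}-\varepsilon$ |
| Worst-case lengths, $D>0$ | Deterministic | $s/(s+1)$ | $(s-2)/(s-1)$, if $s>2$ |
| Worst-case lengths, given $\Delta$ | Deterministic | $<1$, if $s<\Delta$ | $1$, if $s\ge\Delta+200$ |
| Worst-case lengths, given $\Delta\to\infty$ | Randomized | $<1$, if $s<\frac{\ln\Delta}{\ln\ln\Delta}$ | $1$, if $s\ge(1+o(1))\frac{\ln\Delta}{\ln\ln\Delta}$ |

*Table 1: Relative throughput with speedup $s$ and delay $D$. Here $\Delta$ is $D$ divided by the shortest length, and $\varepsilon>0$ is arbitrary. Randomized algorithms face an oblivious adversary. As in [1], upper bounds are impossibility results and lower bounds come from algorithms.*

**Contributions.** In our model every error is reported $D$ time units after it occurs, and arrivals are adversarial. Table 1 summarizes the results.

*Long delays:* When no packet is longer than $D$, we find the optimal randomized relative throughput for all lengths and speeds (Section 3). It is the value $R$ of a finite-dimensional min–max problem. Algorithm Deficit approaches this value under any delay.

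*Arbitrary delays:* When packets may be longer than $D$, the feedback is useful for some of them and too late for others. We find the speed needed for relative throughput 1 (Section 4). A deterministic sender needs one more unit of speed for each shortest-packet time of delay, up to an additive constant that we have not optimized. No fixed speed is therefore enough for all delays.

*A note on randomization:* The argument in [1] that randomization does not help uses an adaptive adversary. Against an oblivious one, randomization reduces the required speed from linear in $\Delta$ to sublogarithmic.

**Related work.** For instantaneous feedback, Jurdziński, Kowalski and Loryś [2] found the optimal deterministic relative throughput at speed 1 for any finite set of lengths. Böhm, Jeż, Sgall and Veselý [3] showed that speed 4 suffices for relative throughput 1, and that deterministic algorithms need speed at least $(3+\sqrt5)/2$. They also observed that the oblivious adversary had not been studied for this problem. Speedup on machines that crash and restart is treated in [4, 5]. We know of no earlier result that quantifies the effect of the delay in this model.

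Several of our tools are borrowed. Lemma 1 is the critical-times argument of [3]. Waiting for a large stock of packets of one length appears in [2], and sending longer packets as an error-free period ages appears in [1, 3]. Algorithm Deficit uses Blackwell's approachability method [6], with counters like those of max-weight scheduling [7], and it handles delay by interleaving as in [8]. Choosing a random scale follows the classify-and-randomly-select method [9].

## 2 Model

**Network setting.** Packets have lengths $\ell_1<\dots<\ell_k$, and those of length $\ell_j$ have *type* $j$. The *volume* of a set of packets is their total length. An online algorithm Alg runs at speed $s\ge1$, so it needs time $\ell/s$ for a packet of length $\ell$. It may idle, and it may abort a transmission. Offline schedules run at speed 1. We write $\Delta=D/\ell_1$.

**Errors and feedback.** Errors are instantaneous. A *gap* is a maximal open time interval without errors. A complete transmission delivers its packet if no error falls in its interior. Otherwise the whole packet has to be sent again. An error at time $t$ is reported at time $t+D$, so $D=0$ gives instantaneous feedback.

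**The power of the adversary.** The adversary knows the algorithm and fixes the arrivals and the errors in advance, with finitely many of each in any bounded interval. It does not see the random bits. Against a deterministic algorithm this is as strong as the adaptive adversary of [1].

**Efficiency metric.** Let $L_{\rm Alg}(t)$ be the volume that Alg delivers by time $t$, and let $L_{\rm OPT}(t)$ be the largest volume that an offline schedule can deliver by then. The relative throughput is
$$T_{\rm Alg}=\inf\ \liminf_{t\to\infty}\ \frac{\mathbb E\,L_{\rm Alg}(t)}{L_{\rm OPT}(t)},$$
where the infimum is over all patterns with $L_{\rm OPT}$ unbounded. The *optimal* relative throughput is the supremum of $T_{\rm Alg}$ over algorithms. Constants hidden in $O(\cdot)$ in the proofs may depend on the lengths, $s$, $D$ and the algorithm's parameters, but not on the patterns or on $t$.

**From intervals to executions.** A packet is *free* if it has arrived, is not on the link, and each earlier attempt to send it was aborted or has been reported corrupted. Our algorithms send only free packets. Each has a parameter $m\ge1$, and type $j$ is *stocked* when at least $m$ packets of that type are free.

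For a schedule $X$, let $L_X(I)$ be the volume whose delivery is completed in the interval $I$. We write $L^{j}_X(I)$ and $L^{\ge j}_X(I)$ for the parts of type $j$ and of types at least $j$.

**Lemma 1.** *Fix an execution, a time $t$, an offline schedule OFF, and numbers $\beta,Z\ge0$. Suppose that*
$$L^{\ge j}_{\rm OFF}(I)\le L^{\ge j}_{\rm Alg}(I)+\beta L_{\rm Alg}(I)+Z$$
*for every $j$ and every interval $I=(u,v]\subseteq(0,t]$ throughout which type $j$ is stocked. Then $L_{\rm OFF}(t)\le(1+\beta)L_{\rm Alg}(t)+kZ+O(1)$.*

**Proof:** When type $j$ is not stocked, its undelivered packets have volume at most $(m+2)\ell_k+sD$. Indeed, each of them is free, is on the link, or was attempted within the last $D$ time units.

Put $t_0=t$. Let $t_j$ be the supremum of the times up to $t_{j-1}$ at which type $j$ is not stocked, or 0 if there are none. For each of the two schedules,
$$L_X(t)=\sum_j L^j_X((0,t_j])+\sum_j L^{\ge j}_X((t_j,t_{j-1}]).$$
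A packet of type $j$ that OFF completes by $t_j$ arrived by $t_j-\ell_j$. If $t_j>0$, type $j$ is unstocked at some time in $(t_j-\ell_j,t_j]$. Hence $L^j_{\rm OFF}((0,t_j])\le L^j_{\rm Alg}((0,t_j])+O(1)$. The hypothesis applies to the disjoint intervals $(t_j,t_{j-1}]$, and summing gives the claim. ∎

## 3 Long Delays

This section concerns randomized algorithms. Write $z^+=\max(z,0)$, and define
$$M_{ij}=\Big(s-\frac{\ell_i}{\ell_j}\Big)^+,\qquad R=\min_y\ \max_x\ \sum_{i=1}^k\min\{y_i,\ x_i(My)_i\},\tag{1}$$
where $x$ and $y$ range over probability vectors on $\{1,\dots,k\}$. One can read $y_j$ as the share of type $j$ in the offline volume, and $x_i$ as the share of time that the sender devotes to type $i$.

### 3.1 Upper Bound

To *jam* an interval is to put errors at its ends and at spacings below $\ell_1/s$ inside it, so that no transmission there succeeds.

Assume $D\ge\ell_k$. Fix an algorithm Alg, a minimizer $y$ in (1), and a number $c>R$. Choose $B>\ell_k$ so that $\kappa=B/(B-\ell_k)$ satisfies $\kappa R<c$. Put $p_j=\lambda y_j/\ell_j$, with $\lambda$ chosen so that $\sum_jp_j=1$.

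The execution consists of rounds. A round begins with the arrival of $\lceil Np_j\rceil$ packets of each type $j$, and it lasts for $N$ blocks of duration $B$. Each block is jammed, and then one *window* is cleared of errors and given an error at each end. Independently in each block, the window has length $\ell_j$ with probability $p_j$, and it starts at a uniform point among the first $B-\ell_k$ time units.

**Theorem 1.** *If $D\ge\ell_k$, no randomized algorithm has relative throughput above $R$.*

**Proof:** OFF sends a packet of the matching length in each window, as long as it has one. Its expected volume in the round is $\lambda N-O(\sqrt N)$.

Consider one block, and condition on the earlier blocks and on all the random bits of Alg. Imagine that the block has no window. Let $x_i$ be the fraction of the block then occupied by the unaborted type-$i$ transmissions that lie inside it. There are $x_iBs/\ell_i$ of them.

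The true error pattern first differs from the imagined one at the start of the window. Since $D\ge\ell_k$, Alg learns nothing of this before the window ends. So every successful transmission in the block is one of the imagined ones and lies in the window. A given type-$i$ transmission lies in a window of length $\ell_j$ with probability at most $(\ell_j-\ell_i/s)^+/(B-\ell_k)$. The expected volume of type $i$ delivered in the block is therefore at most
$$\kappa x_i\sum_jp_j(s\ell_j-\ell_i)^+=\kappa\lambda\,x_i(My)_i .$$

Let $\bar x$ be the expectation of $x$, averaged over the blocks, so that $\sum_i\bar x_i\le1$. Let $V$ be the volume that arrived in earlier rounds. The expected volume that Alg delivers up to the end of the round is at most
$$V+\sum_i\min\{\lambda Ny_i+\ell_i,\ \kappa\lambda N\bar x_i(My)_i\}\le V+\kappa\lambda NR+O(1).$$
For large $N$ this is less than $c$ times the expected volume of OFF. Hence some fixed choice of windows gives $\mathbb E L_{\rm Alg}(t)<cL_{\rm OPT}(t)$ at the end $t$ of the round.

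Fix that choice and construct the next round in the same way. OFF delivers a packet in every round, so $L_{\rm OPT}$ is unbounded and $T_{\rm Alg}\le c$. ∎

### 3.2 Lower Bound and Algorithm Deficit

The adversary above holds $y$ fixed and supplies each round's packets at once. We now show that it gains nothing by doing otherwise. Assume $R>0$ and put $\beta=1/R-1$. The delay is arbitrary in this subsection.

**Algorithm description:** Fix $H>\max(D,\ell_k)$ and $m=\lceil sH/\ell_1\rceil$. Draw $U$ uniformly from $[0,H)$, and divide the time after $U$ into *frames* of duration $H$. The algorithm keeps two vectors of $k$ counters, initially zero, one for the even frames and one for the odd frames.

At the start of frame $n$, let $S$ be the set of stocked types and let $z$ be the counter vector for the parity of $n$. If $S$ is empty, the algorithm idles. Otherwise it finds a probability vector $x$ on $S$ such that
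$$\sum_{j\in S}z_j\Big(\mathbf 1[j\le h]-\sum_{i\in S}x_iM_{ih}\big(\mathbf 1[i\ge j]+\beta\big)\Big)\le0\quad\text{for all }h\in S.\tag{2}$$
It draws a type $i$ according to $x$ and waits for a time uniform in $[0,\ell_i/s)$. It then sends packets of type $i$ back to back for as long as they fit in the frame.

The errors cut the frame into *pieces*. Let $G_j(n)$ be the total length of the pieces of length at least $\ell_j$. Let $W(n)$ be the volume delivered in the frame, and let $W_{\ge j}(n)$ be its part of types at least $j$. The counters are updated by
$$z_j\leftarrow\big(z_j+u_j(n)\big)^+,\qquad u_j(n)=\mathbf 1[j\in S]\,\big(G_j(n)-W_{\ge j}(n)-\beta W(n)\big).$$
As $H>D$, the data for this update arrive before frame $n+2$ begins.

**Algorithm analysis:** Let $\mathcal F_n$ be the information in $U$ and in the draws made before frame $n$.

**Lemma 2.** *System (2) always has a solution, and $\mathbb E[\langle z,u(n)\rangle\mid\mathcal F_n]\le0$.*

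**Proof:** By the minimax theorem, it suffices to find, for each distribution $y$ of $h$ on $S$, an $x$ that satisfies the $y$-average of (2). Take an $x$ that is optimal for $y$ in (1). Its mass outside $S$ contributes nothing, so we may move that mass into $S$. Put $w_i=\min\{y_i,x_i(My)_i\}$, so that $\sum_iw_i\ge R$. For every $j$,
$$\sum_{i\ge j}y_i-\sum_{i\ge j}x_i(My)_i\le\sum_i(y_i-w_i)\le1-R=\beta R\le\beta\sum_ix_i(My)_i .$$
Thus every $z_j$ has a nonpositive coefficient in the averaged inequality.

For the second claim, consider a piece of length $g$. Because of the uniform wait, the expected volume of type $i$ delivered in it is $x_i(sg-\ell_i)^+$. If no type in $S$ has length at most $g$, the piece contributes at most 0 to $\langle z,u(n)\rangle$. Otherwise let $h$ be the largest such type. Then $(sg-\ell_i)^+\ge gM_{ih}$, and a type $j\in S$ has $\ell_j\le g$ exactly when $j\le h$. The expected contribution of the piece is therefore at most $g$ times the left side of (2). ∎

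Fix $t$, and let $N$ be the number of frames that end by $t$. Let $\Phi_n$ be the sum of the squares of all $2k$ counters after the updates for the frames before $n$, and put $Z^*=\max_{n\le N}\sqrt{\Phi_n}$. A counter is at least the sum of any final run of its increments. So every run of consecutive frames among the first $N$ satisfies
$$\sum_nu_j(n)\le2Z^*.\tag{3}$$

**Lemma 3.** $\mathbb EZ^*=O\big(1+\sqrt{\mathbb EL_{\rm Alg}(t)}\big)$.

**Proof:** Condition on $U$, and put $Q=\sum_{n<N}\|u(n)\|^2$. Since $((z_j+u_j)^+)^2\le(z_j+u_j)^2$, Lemma 2 shows that
$$\Phi_n+\mathbb E\Big[\sum_{n\le n'<N}\|u(n')\|^2\ \Big|\ \mathcal F_n\Big]$$
is a nonnegative supermartingale. It starts at $\mathbb EQ$, so the maximal inequality gives $\Pr[Z^*\ge\theta]\le\mathbb EQ/\theta^2$. Integrating yields $\mathbb EZ^*\le2\sqrt{\mathbb EQ}$.

We have $u_j(n)\ge-(1+\beta)W(n)$. Together with (3), this gives
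$$\sum_{n<N}|u_j(n)|\le2Z^*+2(1+\beta)L_{\rm Alg}(t).$$
Also $|u_j(n)|=O(1)$, so $\mathbb EQ=O(\mathbb EZ^*+\mathbb EL_{\rm Alg}(t))$. Solving for $\mathbb EZ^*$ and averaging over $U$ by Jensen's inequality proves the lemma. ∎

**Theorem 2.** *For every delay $D$, Algorithm Deficit has relative throughput at least $(1-\ell_k/H)R$. Hence, for $D\ge\ell_k$, the optimal randomized relative throughput is exactly $R$.*

**Proof:** Take an optimal schedule for time $t$, and obtain OFF by deleting the transmissions that are not contained in a frame. A transmission of length $\ell$ crosses a frame boundary with probability at most $\ell/H$. Hence
$$\mathbb EL_{\rm OFF}(t)\ge(1-\ell_k/H)L_{\rm OPT}(t)-H.$$

In frame $n$, OFF delivers volume at most $G_j(n)$ of types at least $j$. Let type $j$ be stocked throughout $I$. Apply (3) to the frames whose closures lie in $I$. At most two other frames meet $I$, so the hypothesis of Lemma 1 holds with $Z=2Z^*+2H$.

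Writing $a=\mathbb EL_{\rm Alg}(t)$, Lemmas 1 and 3 give
$$(1-\ell_k/H)L_{\rm OPT}(t)\le a/R+O(1+\sqrt a).$$
Letting $t\to\infty$ proves the first claim. The second follows from Theorem 1, since $H$ may be arbitrarily large. ∎

### 3.3 Evaluating the Formula

**Proposition 1.**

(a) *If $s\ge k+1$, then $R=1$. Otherwise $R\ge1-\big(1-\frac{s-1}k\big)^k\ge1-e^{1-s}$.*

(b) *Suppose that $\ell_{i+1}\ge s\ell_i$ for all $i$. Then $R<1$ for $s<k+1$, and $R\le1-\big(1-\frac sk\big)^k$ for $s<k$.*

**Proof:** Put $Y_i=\sum_{j\ge i}y_j$ and $\sigma=s-1$. If $\sigma=0$, then $y=(1,0,\dots,0)$ shows that $R=0$, and all claims hold. So assume $\sigma>0$.

(a) We have $(My)_i\ge\sigma Y_i$. If $\sigma\ge k$, the choice $x_i=1/k$ gives $R=1$. Otherwise put $\delta=(1-\sigma/k)^k$ and $Y_i'=\max(Y_i,\delta)$, with $Y_{k+1}=0$. Choose
$$x_i=\frac1\sigma\Big(1-\frac{Y'_{i+1}}{Y'_i}\Big).$$
The ratios $Y'_{i+1}/Y'_i$ have product $\delta$, so the AM–GM inequality gives $\sum_ix_i\le1$. If $x_i>0$, then $Y_i'=Y_i$. Hence the $i$th term of (1) is at least $Y'_i-Y'_{i+1}$, and these differences sum to $1-\delta$.

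(b) Now $M_{ij}=0$ for $j<i$. The value 1 in (1) requires $\sum_iy_i/(My)_i\le1$ for every positive $y$. For $y_i$ proportional to $\varepsilon^i$, this sum tends to $k/\sigma$ as $\varepsilon\to0$. So $R<1$ when $\sigma<k$.

For $s<k$, put $r=1-s/k$ and choose $Y_i=r^{i-1}$ for $i\le k$. With $\theta_i=Y_k/Y_i\in(0,1]$ and $(My)_i\le sY_i$, the sum in (1) is at most
$$\sum_i\big((1-\theta_i)y_i+\theta_i\,sx_iY_i\big)=1-Y_k\big((k-1)(1-r)+1-s\big)=1-r^k.\quad∎$$

Thus, if $\ell_{i+1}\ge(k+1)\ell_i$ for all $i$ and $D\ge\ell_k$, the optimal randomized relative throughput is 1 exactly when $s\ge k+1$. Letting $k\to\infty$ in (b), with the lengths scaled to lie below $D$, gives the second row of Table 1.

## 4 Arbitrary Delays

In this section we choose the time unit so that $\ell_1=1$, and hence $D=\Delta$. Let $s_{\rm det}(\Delta)$ be the infimum of the speeds at which the optimal deterministic relative throughput is 1 for every finite set of lengths with minimum 1. Define $s_{\rm rand}(\Delta)$ likewise for randomized algorithms.

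### 4.1 Upper Bound

We adapt the two-case adversary of [1]. Let Alg be deterministic, and let the lengths be 1 and $L$, where $s<L\le D$. A round begins with the arrival of $n$ packets of each length. It proceeds in steps of duration $L$, each with an error at both ends. Since $L\le D$, the actions of Alg in a step are determined by the errors up to its start. There are two kinds of steps.

1. Alg runs a long packet to completion within the step, starting at some time $a$. The adversary jams the step except for $(a,a+1)$. As $L/s>1$, Alg delivers nothing, while OFF delivers a short packet.
2. Otherwise the adversary leaves the step free of errors. OFF delivers a long packet. Alg delivers only short packets, of volume at most $sL$.

Let $n_1$ and $n_2$ count the two kinds. The steps stop when $n_1=n$ or $sLn_2\ge n$. The round then ends with $n-n_1$ gaps of length 1, in which OFF delivers its remaining short packets. Alg cannot fit a long packet into such a gap.

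**Theorem 3.** *If the lengths include $1$ and some $L$ with $s<L\le D$, no deterministic algorithm has relative throughput above $s/(s+1)$.*

**Proof:** OFF delivers volume $n+Ln_2$ in the round. Of this round's packets, Alg delivers volume at most
$$\min\{n,\ sLn_2\}\le\frac s{s+1}\,n+\frac1{s+1}\,sLn_2=\frac s{s+1}(n+Ln_2).$$
Let $n$ grow from round to round so quickly that the volume of all earlier rounds is $o(n)$. ∎

The Appendix shows that the Shortest Length policy nearly attains this bound for large $s$.

### 4.2 Lower Bound and Algorithm Ladder

**Algorithm description:** The algorithm has a parameter $d\ge\max(D,1)$ and uses $m=1$. It follows a timetable of *slots*, which depends on the errors and the random bits but not on the queue. A slot is an open time interval, and its *capacity* is $s$ times its duration. During a slot, whenever the link is idle, the sender starts the longest free packet that it can complete within the slot.

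A gap $(a,b)$ is *long* if $b-a>2d$. Its *ladder period* is $[a+3d,\,b+d)$. Ladder periods are disjoint, and the sender can recognize them because $d\ge D$. During the ladder period it uses the slots
$$(a+3d\,2^n,\ a+3d\,2^{n+1}),\qquad n=0,1,\dots$$
It aborts any transmission in progress when a ladder period begins or ends. At all other times it follows one of the two *base timetables* below. A base slot that meets a ladder period is *spoiled*, and the analysis does not count it.

*Deterministic base timetable.* Assume $s\ge\Delta+200$, and put $d=s-100\ge100$. A *cycle* consists of a *narrow* slot of capacity 4 followed by a *wide* slot of capacity $s-8=d+92$. It lasts $1-4/s$. Time is divided into *blocks* of ten cycles, so a block lasts less than 10.

Even-numbered blocks always run their ten cycles. The *trigger* of an odd block is the last even block that ends at least $d$ before the odd block starts. If the trigger exists and contains no error, the odd block is *merged* into a single slot, of capacity $10(s-4)\ge10d$. Otherwise it runs its cycles. Each even block is the trigger of exactly one odd block, which starts less than $d+20$ after the even block ends.

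*Randomized base timetable.* Put $d=\max(\Delta,1)$ and
$$q=\ln s,\qquad r=s/q^2,\qquad K=\lfloor(1-5/q)(s-44)\rfloor .$$
Assume that
$$q>5\quad\text{and}\quad r^K>2d.\tag{4}$$
Divide time into frames of duration $2d$. Each frame independently draws a capacity, and is filled with as many consecutive slots of that capacity as fit. The capacity is $qr^i$ with probability $p=1/((1-5/q)s)$ for each $i=1,\dots,K$, and it is $12d$ with probability $44/s$. These probabilities sum to at most 1. With the remaining probability the frame has no slots.

**Algorithm analysis:** Fix the error pattern and a type $j$. The *value* of a slot of capacity $\kappa\ge\ell_j$ is $\max(\kappa-\ell_j,\kappa/2)$.

Suppose such a slot is error-free and uninterrupted, and type $j$ is stocked throughout it. The sender then sends types at least $j$ until less than $\ell_j$ of the capacity remains. The volume it delivers of these types is at least $\ell_j$ and more than $\kappa-\ell_j$, so it is at least the value of the slot.

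An *account* is a set of unspoiled slots that lie inside one gap. The next lemma pays for all that an offline schedule could send of types at least $j$.

**Lemma 4.** *For either base timetable, every finite gap $G$ of length at least $\ell_j$ can be assigned to an account, by a rule independent of the random bits, so that:*

(a) *distinct accounts are disjoint;*

(b) *the expected value of an account is at least the total length of the gaps assigned to it;*

(c) *the account of $G$ lies in $G$, or else $G$ is not long and starts less than $3d$ after the end of an earlier gap that contains the account.*

**Proof:** A gap that is not long is *exposed* if it starts in $[b,b+3d)$, where $b$ is the end of a long gap. Assign it to the account of the latest such long gap. The exposed gaps assigned to one long gap have total length at most $5d$. Call a gap *ordinary* if it is neither long nor exposed. An ordinary gap meets no ladder period.

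Consider a long gap $(a,b)$ of length $g\ge6d$. Its account is the last ladder slot that ends by $b$. This slot lasts more than $g/4$, so its capacity exceeds $g\ge\ell_j$. Its value is at least $sg/8\ge g+5d$.

For a long gap with $g<6d$, the interval $(a+d,a+2d)$ meets no ladder period. It suffices to find value $11d$ there, and we may use $\ell_j<6d$. We now treat these gaps and the ordinary ones for each timetable.

*Deterministic timetable.* For a long gap with $g<6d$, the interval $(a+d+30,\,a+2d)$ has length at least 70, so it contains three odd blocks. Their triggers lie in the gap, so all three are merged. Their total value is at least $15d$.

Now let $G$ be ordinary, of length $g\le2d$. Note that every interval of length 30 contains an even block. There are four cases.

1. $g\ge d+60$. Then $G$ contains an even block and the merged block that it triggers. The merged block has value at least $5d\ge g$, and it is the account.
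2. $g<d+60$ and $G$ contains an even block. The account consists of the last nine wide slots of that block. Its value is at least $9(d+92)/2\ge g$.
3. $G$ contains no even block, so $g<30$, and $G$ meets no merged block. If $g\ge2$, then $G$ contains a wide slot, of value at least 96. If $1\le g<2$, it contains a narrow slot, of value at least 2. That slot is the account.
4. $G$ contains no even block and meets a merged block. The account is the first wide slot of the trigger of one such block. The gaps of length below 30 that meet a given block have total length below 70, and the value of the slot is at least 96.

In case 4 the trigger is error-free, and $G$ starts after it, by less than $d+30$. This gives (c). It remains to check that the trigger is unspoiled. Suppose it met a ladder period $[a+3d,b+d)$. Then the merged block would start after $a+3d$ and end before $b+2d+40\le b+3d$. So $G$ would start in $[b,b+3d)$ and be exposed, a contradiction.

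The slot chosen in case 3 does not belong to an error-free even block. The other accounts use different slots by construction, so (a) holds.

*Randomized timetable.* An interval of length $g\le2d$ meets at most two frames. Suppose that slots of duration $\tau$ are drawn with probability $\pi$. The part of the interval in each frame loses at most $2\tau$ to incomplete slots. So the expected total duration of such slots inside the interval is at least $\pi(g-4\tau)$.

For a long gap of length below $6d$, take the slots of capacity $12d$ inside $(a+d,a+2d)$. Since $s>e^5>96$, their expected value is at least
$$\frac{44}s\cdot\frac s2\Big(d-\frac{48d}s\Big)\ge11d .$$

For an ordinary gap of length $g$, condition (4) gives an $i\in\{1,\dots,K\}$ with $r^{i-1}\le g<r^i$. Take the slots of capacity $qr^i$ inside the gap. Each lasts $r^{i-1}/q\le g/q$. Its value is at least a fraction $1-1/q$ of its capacity, because $\ell_j\le g$. Their expected value is therefore at least
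$$ps(1-1/q)(1-4/q)\,g\ge g.\quad∎$$

**Theorem 4.** *For every finite set of lengths with minimum 1, Algorithm Ladder has relative throughput 1. This holds with the deterministic timetable if $s\ge\Delta+200$, and with the randomized timetable if (4) holds.*

**Proof:** Fix $t$, and let OFF be optimal for time $t$. For each type $j$, apply Lemma 4. Retain an account only if OFF delivers a packet of type at least $j$ by time $t$ in a gap assigned to it. At most $L_{\rm OPT}(t)$ accounts are retained.

For the randomized timetable, let $\xi_n$ be the expected value minus the actual value of the base slots in frame $n$ that belong to retained accounts. The $\xi_n$ are independent and have mean zero, and $|\xi_n|\le2ds$. An account of base slots meets at most two frames, so at most $2L_{\rm OPT}(t)$ of the $\xi_n$ are not identically zero. Doob's inequality gives
$$\mathbb E\,\Xi_j=O\big(\sqrt{L_{\rm OPT}(t)}\big),\qquad\text{where }\ \Xi_j=\max_N\Big|\sum_{n\le N}\xi_n\Big| .$$
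For the deterministic timetable put $\Xi_j=0$.

Let type $j$ be stocked throughout $I=(u,v]\subseteq(0,t]$. Call a gap *inner* if its closure lies in $I$. By Lemma 4(c), the inner gaps whose accounts are not in inner gaps have total length at most $5d$. By (a) and (b), the volume of types at least $j$ that OFF sends in the other inner gaps is at most the expected value of the retained accounts in inner gaps.

The inner gaps are consecutive. So the actual value of these accounts falls short of its expectation by a sum of consecutive $\xi_n$, plus $O(1)$ for two partial frames. The shortfall is thus at most $2\Xi_j+O(1)$. The algorithm delivers at least the actual value, in types at least $j$.

At most two gaps that are not inner meet $I$. Let $G$ be one of them, and put $J=G\cap I$. Except for the first $\max(3d,2\ell_k)$ time units of $G$, the interval $J$ is covered by ladder slots of duration at least $\ell_k$. Apart from $O(1)$ time at the start, the sender transmits types at least $j$ there at all times except the last $\ell_j/s$ of each slot. It thus delivers at least $(s-1)|J|-O(1)\ge|J|-O(1)$ of these types, while OFF completes at most $|J|+\ell_k$.

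Lemma 1 now applies with $\beta=0$ and $Z=2\sum_j\Xi_j+O(1)$. Hence
$$L_{\rm OPT}(t)\le\mathbb EL_{\rm Alg}(t)+O\big(1+\sqrt{L_{\rm OPT}(t)}\big),$$
and $T_{\rm Alg}\ge1$. No algorithm has $T_{\rm Alg}>1$, as sparse arrivals without errors show. ∎

**Theorem 5.** *For every $\Delta\ge0$, we have $\Delta\le s_{\rm det}(\Delta)\le\Delta+200$. As $\Delta\to\infty$,*
$$s_{\rm rand}(\Delta)=(1+o(1))\frac{\ln\Delta}{\ln\ln\Delta}.$$

**Proof:** The deterministic bounds follow from Theorem 3 with $L=\Delta$, and from Theorem 4.

We have $\ln(r^K)=(1-o(1))\,s\ln s$. So for each fixed $\eta>0$ and all large $\Delta$, condition (4) holds at $s=(1+\eta)\ln\Delta/\ln\ln\Delta$, and Theorem 4 applies.

Conversely, let $s<\ln\Delta/\ln\ln\Delta$ with $\Delta$ large. Then $s^s<\Delta$. Take $k=\lfloor s\rfloor$ and the lengths $1,s,\dots,s^{k-1}$, all of which are at most $D$. Since $s<k+1$, Theorem 1 and Proposition 1(b) bound the optimal relative throughput away from 1. ∎

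## 5 Conclusions

Speed can make up for late feedback, but the amount needed grows without bound with the delay. It grows linearly for deterministic senders and like $\ln\Delta/\ln\ln\Delta$ for randomized ones. Once the delay is at least every packet length, the optimal randomized relative throughput is given by (1) and no longer depends on the delay.

Three questions remain open here. We do not have an exact formula when some packets are longer than the delay. For deterministic algorithms and $s>2$, we locate the worst-case relative throughput only between $(s-2)/(s-1)$ and $s/(s+1)$. Finally, Deficit and Ladder use the reported times of the errors, and it would be interesting to know whether acknowledgments of the sender's own packets are enough.

## Appendix: Lower Bound for Algorithm SL

The Shortest Length policy SL of [1] starts a shortest free packet whenever the link is idle. We let it run every transmission to its end.

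**Theorem 6.** *For $s>2$, every delay and every finite set of lengths, $T_{\rm SL}\ge(s-2)/(s-1)$.*

**Proof:** Take $m=1$, and let type $j$ be stocked throughout $I$. After the first $\ell_k/s$ time units of $I$, the link always carries a packet of length at most $\ell_j$.

Suppose OFF delivers a packet of length $g\ge\ell_j$ within this part of $I$. At most two transmissions of SL are cut by the ends of that transmission, and those in between succeed. Their volume is at least $sg-2\ell_j\ge(s-2)g$. Summing over the packets of OFF gives
$$L^{\ge j}_{\rm OFF}(I)\le\frac{L_{\rm SL}(I)}{s-2}+O(1).$$
Lemma 1 with $\beta=1/(s-2)$ completes the proof. ∎
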